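# Congruency-constrained cuts and a conditional superpolynomial lower bound for planar bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a minimum bisection of a planar graph can be found in polynomial time has been open since at least the 1990s. We show that it cannot, unless FPT = W[1]. This holds even for simple, connected, unweighted, cubic planar graphs. Under the Exponential Time Hypothesis, we exclude running time $N^{o(\sqrt{\log N})}$ on such graphs with $N$ vertices. The same conditional bounds follow for densest $k$-subgraph in planar graphs, another long-standing open case. We do not prove NP-hardness of either problem. Our proof goes through congruency-constrained minimum cuts, where the vertex labels on one side of the cut must sum to $r$ modulo $m$. We show that this problem is W[1]-hard with parameter $m$ in planar graphs, and that planar bisection can simulate it at a cost polynomial in $m$. The main tool is that one congruence can force a cheap cut to use exactly one edge, in a prescribed direction, from each of $\Omega(\log m)$ edge classes. Directions are essential: in planar graphs, systems of parity constraints that exclude the trivial cuts are fixed-parameter tractable in the number of constraints, whereas such systems modulo any fixed $m\ge 3$ are W[1]-hard.

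**Keywords** Minimum bisection · Planar graphs · Congruency-constrained optimization · Densest subgraph · Parameterized complexity

**Mathematics Subject Classification** 90C27 · 90C35 · 68Q17 · 68Q27 · 05C10

## 1 Introduction

Several cut problems that are NP-hard in general become tractable in planar graphs, where cuts correspond to collections of cycles in the dual. Maximum cut [12] and minimum quotient cut with unit vertex weights [23] are classical examples. Whether the following problem belongs on this list is a well-known open question [6, 22].

> **Minimum Bisection:** Given an undirected graph with an even number $N$ of vertices, find a set $X$ of exactly $N/2$ vertices that minimizes the number $|\delta(X)|$ of edges with exactly one endpoint in $X$.

The problem is NP-hard in general graphs [11], including regular ones [2]. For planar graphs, to our knowledge, neither a polynomial time algorithm nor a superpolynomial lower bound under a standard assumption was known. We obtain such a lower bound by way of a problem studied by Nägele and Zenklusen [20].

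> **Congruency-Constrained Minimum Cut (CCMC):** Given an undirected graph $G=(V,E)$, weights $w\colon E\to\mathbb R_{\ge0}$, labels $\gamma\colon V\to\mathbb Z$, a modulus $m\in\mathbb Z_{>0}$ and a residue $r\in\mathbb Z$, solve
> $$\min\{\,w(\delta(C)) \mid \emptyset\subsetneq C\subsetneq V,\ \gamma(C)\equiv r \pmod m\,\}.$$

Here $\gamma(C)=\sum_{v\in C}\gamma(v)$. Negative labels are only a convenience, as labels can be reduced modulo $m$.

CCMC extends the minimum odd cut problem [21] and is linked to integer programs with bounded subdeterminants [1, 20]. For every constant $m$, Nägele and Zenklusen gave a polynomial time randomized approximation scheme. If $m$ is a constant prime power, CCMC can be solved exactly in polynomial time [19]. In both algorithms the degree of the polynomial grows with $m$. Nägele and Zenklusen also observed that $m=|V|/2$ captures Minimum Bisection, and took this as evidence that large moduli are difficult.

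We use the connection in the opposite direction. A planar bisection instance can simulate a congruency constraint with a blow-up polynomial in $m$. A polynomial time algorithm for planar bisection would therefore solve planar CCMC, with small weights and nontrivial residue, in polynomial time of degree *independent of $m$*. So it suffices to show that the degree must grow with $m$, however slowly.

There are two obstacles. First, the minimizers of a cut function are closed under union and intersection, so edge weights alone cannot express a choice of exactly one among several unrelated options. We let the congruence enforce these choices, spending one digit of the modulus on each.

Second, the boundary of a planar cut consists of curves. A curve naturally passes information between its two ends, whereas a hard instance needs values that are shared among three or more places. We design a gadget in which two regions of the cut must touch in a single vertex. The position of that vertex can then be read in four places.

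### 1.1 Our results

We use two standard assumptions. The first, FPT ≠ W[1], says that $k$-Clique has no algorithm with running time $f(k)\,n^{O(1)}$ for a computable function $f$ [7]. The second, stronger one is the Exponential Time Hypothesis (ETH). It implies that, for some $\varepsilon>0$, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\varepsilon\nu})$ [13]. All algorithms in our statements are deterministic.

**Theorem 1.** *Consider Minimum Bisection in simple connected cubic planar graphs with $N$ vertices.*

*(i) Unless FPT = W[1], it has no polynomial time algorithm.*

*(ii) Unless ETH fails, it has no algorithm with running time $N^{o(\sqrt{\log N})}$.*

The optimum is an integer of size at most $3N/2$, so FPT ≠ W[1] also excludes a fully polynomial time approximation scheme.

The theorem carries over to two further problems whose status was open. In *densest $k$-subgraph*, the input is a graph and a number $k$, and one seeks $k$ vertices spanning as many edges as possible.

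**Corollary 2.** *Both conditional lower bounds of Theorem 1 also hold for densest $k$-subgraph in simple connected cubic planar graphs, and for Minimum Bisection in finite subgraphs of the square lattice.*

Behind Theorem 1 is the following result. It shows that the modulus must enter the exponent of exact algorithms for CCMC even in planar graphs.

**Theorem 3.** *CCMC is W[1]-hard with parameter $m$, even if $G$ is planar, $m$ is prime, and the weights are positive integers of size $O(|V|)$. Unless ETH fails, these instances cannot be solved in time $f(m)\,|V|^{o(\sqrt{\log m})}$ for any function $f$.*

Finally, we consider many congruences with one fixed modulus. Here parity behaves differently from every larger modulus.

**Theorem 4.** *Fix $m\ge2$. Consider the problem of finding a minimum cut in a planar graph with nonnegative edge weights, subject to a system of $t$ congruency constraints modulo $m$ that is satisfied by neither $\emptyset$ nor $V$. For $m=2$, it can be solved in time $2^{O(t)}$ times a polynomial in the input size. For $m\ge3$, it is W[1]-hard with parameter $t$.*

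Our reduction does not show that planar bisection is NP-hard, and Sect. 5 explains where it falls short of that. The results leave room for a quasi-polynomial time algorithm.

### 1.2 Further discussion on related results

Papadimitriou and Sideri [22] solved Minimum Bisection in polynomial time in grid graphs without holes, and reduced the planar case to grid graphs with holes. Bui and Peck [3] gave a polynomial time algorithm for planar graphs whose optimum is $O(\log N)$. The problem is also polynomial time solvable for bounded treewidth [15], and fixed-parameter tractable in the optimal value [5]. Díaz and Mertzios [6] proved NP-hardness in unit disk graphs, which need not be planar. With vertex weights encoded in binary, the planar problem contains Partition, but this says nothing about the unweighted problem.

On the approximation side, Räcke [24] gave an $O(\log N)$-approximation in general graphs. For planar graphs, Fox, Klein and Mozes [10] gave an approximation scheme that may violate the balance condition slightly. Duan [8] recently gave a 2-approximation for planar cuts with a one-sided quota on terminals.

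The question about densest $k$-subgraph in planar graphs goes back to Corneil and Perl [4]. Keil and Brecht [16] proved NP-hardness of the planar variant in which the chosen subgraph must be connected.

The closest work in terms of technique is Marx's lower bound for planar multiway cut [18]. Like that proof, ours starts from a form of his grid tiling problem [17], and encodes a value by a position on the diagonal of a square grid. In multiway cut, several different components can meet at that position. Our cuts have only two sides, and we use the congruence to make their regions meet. Parameterized reductions have been used before to exclude polynomial time algorithms for a cut problem, for example by Jaffke et al. [14] for global label min-cut. Aggregating equations by powers of a base, and replacing weighted vertices by large grids, are standard devices. The case $m=2$ of Theorem 4 uses covering graphs in the manner of Erickson and Nayyeri [9].

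### 1.3 Organization of the paper

Section 2 states the steps of the reduction and derives Theorems 1 and 3 and Corollary 2 from them. Section 3 contains the planar construction. Section 4 turns a congruency constraint into a bisection constraint in a cubic planar graph. Section 5 proves Theorem 4 and discusses the size of the modulus.

## 2 An overview of our approach

We write $[q]=\{1,\dots,q\}$, with $[0]=\emptyset$. The expression $\mathbb 1[P]$ is $1$ if the statement $P$ holds and $0$ otherwise.

A *selection instance* consists of an integer $k\ge2$, a finite nonempty set $D$, and relations $S_{ij}\subseteq D\times D$ for all distinct $i,j\in[k]$. It is *solvable* if there are $y_1,\dots,y_k\in D$ with $(y_i,y_j)\in S_{ij}$ for all $i\ne j$. We need two special cases.

- For $k$-Clique, let $D$ be the vertex set and let every $S_{ij}$ be the adjacency relation.
- For 3-coloring a graph with $\nu$ vertices, add isolated vertices as needed and split the vertices into $k$ blocks of size $\lceil\nu/k\rceil$. Let $D=[3]^{\lceil\nu/k\rceil}$. Let $S_{ij}$ consist of the pairs that properly color the subgraph induced by blocks $i$ and $j$.

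We first move to a planar constraint problem.

**Definition 5 (Face assignment).** A *face assignment instance* consists of

- an integer $q\ge1$;
- a connected bipartite plane graph $H$ in which every face, including the outer one, is bounded by a 4-cycle;
- for each edge $e$ of $H$, an ordering $(f,f')$ of its two incident faces and a relation $R_e\subseteq[q]\times[q]$.

It is *solvable* if some map $\sigma$ from the faces to $[q]$ satisfies $(\sigma(f),\sigma(f'))\in R_e$ for every edge $e$.

We denote the number of faces by $\varphi$, so $H$ has $2\varphi$ edges. The next lemma is the usual reduction to grid tiling [17, 18], arranged so that the grid has no boundary.

**Lemma 6.** *A selection instance can be transformed in polynomial time into an equivalent face assignment instance with $\varphi=2k^2$ and $q=|D|^2$.*

*Proof.* Glue two grids of $k\times k$ unit squares along their boundary cycles to obtain $H$. Call the faces of one copy *front faces*, and index them by $(i,j)\in[k]^2$. Identify $[q]$ with $D\times D$. A pair is *admissible* for $(i,j)$ if $i\neq j$ and it lies in $S_{ij}$, or if $i=j$ and its two entries agree.

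Between front faces $(i,j)$ and $(i,j+1)$, require two admissible pairs with the same first entry. Between $(i,j)$ and $(i+1,j)$, require two admissible pairs with the same second entry. Impose no restriction on the other edges.

In a solution, the first entry on face $(i,j)$ depends only on $i$, and the second only on $j$. The diagonal faces then force the pairs to have the form $(y_i,y_j)$, and admissibility shows that $y$ solves the selection instance. Conversely, a solution $y$ gives a face assignment by placing $(y_i,y_j)$ on face $(i,j)$ and arbitrary values on the other faces. □

To express face assignments by cuts, we give some edges a reference orientation. The graph remains undirected, and the weight of a cut does not depend on these orientations.

**Definition 7 (Flux and aligned sets).** Let $A_0,\dots,A_{t-1}$ be disjoint sets of oriented edges of $G=(V,E)$, called *classes*. The *flux* of $C\subseteq V$ through $A_i$ is
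$$z_i(C):=\sum_{(u,v)\in A_i}\bigl(\mathbb 1[u\in C]-\mathbb 1[v\in C]\bigr).$$
The set $C$ is *aligned* if, for every $i$, exactly one edge of $A_i$ lies in $\delta(C)$, and the tail of that edge lies in $C$.

Flux counts cut edges with signs, but it is also a sum of vertex labels:
$$z_i(C)=\sum_{v\in C}z_i(\{v\}),\qquad z_i(V)=0,\qquad |z_i(C)|\le|\delta(C)\cap A_i|. \tag{1}$$
This is how a congruency constraint gains control over cut edges. Our main construction, proved in Sect. 3, is the following.

**Theorem 8.** *Given a face assignment instance, one can construct in polynomial time*

- *a connected planar graph $G=(V,E)$ with $\Theta(\varphi q^2)$ vertices and edges,*
- *positive integer weights $w$ of size $O(\varphi q^2)$ and an integer $K=O(\varphi^2q^2)$, and*
- *$t=8\varphi$ classes $A_0,\dots,A_{t-1}$,*

*with the following properties.*

*(i) Every $C\subseteq V$ with $w(\delta(C))\le K$ satisfies $\sum_i|\delta(C)\cap A_i|\le t$.*

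*(ii) The instance is solvable if and only if some aligned set $C$ has $w(\delta(C))\le K$.*

By (i) and (1), a set $C$ with $w(\delta(C))\le K$ is aligned exactly when all its fluxes equal $1$. These $t$ equations can be replaced by one.

**Lemma 9.** *Let $z_0,\dots,z_{t-1}\in\mathbb Z$ satisfy $\sum_i|z_i|\le t$, and let $m\ge t\,4^t$. If $\sum_i4^iz_i\equiv\sum_i4^i\pmod m$, then $z_i=1$ for all $i$.*

*Proof.* The two sides differ by at most $t\,4^{t-1}+4^t/3<m$, so they are equal. Consequently, the numbers
$$\kappa_i:=4^{-i}\sum_{j<i}4^j(z_j-1)=-4^{-i}\sum_{j\ge i}4^j(z_j-1),\qquad 0\le i\le t,$$
are integers. They satisfy $\kappa_0=\kappa_t=0$ and $z_i=1+4\kappa_{i+1}-\kappa_i$. Every integer $\kappa$ has $|1+4\kappa|\ge1+2|\kappa|$. Hence
$$t\ \ge\ \sum_{i=0}^{t-1}|z_i|\ \ge\ \sum_{i=0}^{t-1}\bigl(1+2|\kappa_{i+1}|-|\kappa_i|\bigr)\ =\ t+\sum_{i=1}^{t-1}|\kappa_i|.$$
All $\kappa_i$ therefore vanish, and all $z_i$ equal $1$. □

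*Proof of Theorem 3.* Given a selection instance, apply Lemma 6 and Theorem 8. Then $t=16k^2$ and $|V|=\Theta(k^2|D|^4)$, and the weights are $O(|V|)$.

Choose a prime $m$ with $t4^t\le m\le2t4^t$. It exists by Bertrand's postulate and can be found in time $2^{O(k^2)}$. Set
$$\gamma(v):=\sum_{i=0}^{t-1}4^iz_i(\{v\}),\qquad r:=\sum_{i=0}^{t-1}4^i.$$
By (1), $\gamma(C)=\sum_i4^iz_i(C)$ for all $C$. In particular, every aligned set satisfies the congruence. Neither $\emptyset$ nor $V$ does, because $\gamma(V)=0$ and $0<r<m$.

Conversely, let $C$ satisfy the congruence and $w(\delta(C))\le K$. Theorem 8(i) and (1) give $\sum_i|z_i(C)|\le t$. By Lemma 9, all fluxes equal $1$, so $C$ is aligned. Theorem 8(ii) now shows that the selection instance is solvable if and only if the CCMC instance has a solution of value at most $K$.

Since $\log m=\Theta(k^2)$, this is a parameterized reduction from $k$-Clique, which proves W[1]-hardness.

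For the second claim, suppose that the instances can be solved in time $f(m)|V|^{g(m)}$ with $g(m)=o(\sqrt{\log m})$. Apply the reduction to 3-coloring with a fixed $k$. The total running time is
$$O_k\bigl(2^{\,O((g(m)+1)\,\nu/k)}\bigr),$$
where the constant in the exponent is absolute. As $k$ grows, $(g(m)+1)/k$ tends to $0$. We could thus decide 3-colorability in time $O(2^{\varepsilon\nu})$ for every $\varepsilon>0$, contradicting ETH. □

The last ingredient, proved in Sect. 4, removes the weights, the labels and the modulus.

**Theorem 10.** *Consider a CCMC instance on a connected planar graph with positive integer weights, in which neither $\emptyset$ nor $V$ satisfies the congruence. Let $K\in\mathbb Z_{\ge0}$. In time polynomial in the input size and the numbers $m$, $w(E)$ and $K$, one can construct a simple connected cubic planar graph $\widehat G$ and an integer $L$ with the following property. The CCMC instance has a solution of value at most $K$ if and only if $\widehat G$ has a bisection with at most $L$ cut edges.*

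*Proof of Theorem 1.* The instances in the proof of Theorem 3 meet the assumptions of Theorem 10. Composing the two reductions turns a selection instance into an equivalent bisection instance on a simple connected cubic planar graph. Both the running time and the number $N$ of vertices are at most
$$2^{O(k^2)}\,|D|^{O(1)}. \tag{2}$$
A polynomial time algorithm for these bisection instances would solve $k$-Clique within a bound of the form (2). This proves (i).

For (ii), start from 3-coloring with $k=\lceil\nu^{1/3}\rceil$. Then (2) is $2^{O(\nu^{2/3})}$. A running time of $N^{o(\sqrt{\log N})}=2^{o((\log N)^{3/2})}$ would decide 3-colorability in time $2^{o(\nu)}$. □

*Proof of Corollary 2.* In a cubic graph, a vertex set $X$ spans $(3|X|-|\delta(X)|)/2$ edges. The densest subgraphs on $N/2$ vertices are therefore exactly the minimum bisections.

For the second claim, we use the result of Papadimitriou and Sideri [22] that Minimum Bisection in planar graphs reduces in polynomial time to Minimum Bisection in grid graphs with holes (see also [6]). These are finite subgraphs of the square lattice. Both lower bounds are preserved by polynomial time reductions. □

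## 3 Planar constraints through aligned cuts

Fix a face assignment instance. We call the vertices of $H$ *hubs*. Those in one part of the bipartition are *positive*, and the others are *negative*.

The graph $G$ contains the hubs but none of the edges of $H$. It has a *square* for each face of $H$ and a *board* for each edge of $H$. A square selects a value and displays it on four paths. A board compares the values displayed on two such paths.

**Squares.** For a face $f$, take the grid graph on $\{0,\dots,q+1\}^2$. Identify $(0,0)$ and $(q+1,q+1)$ with the two positive hubs of $f$, and the other two corners with its negative hubs. Put
$$u_p:=(p,\,q+1-p)\quad(p\in[q]),\qquad g_0:=(0,q+1),\qquad g_q:=(q+1,0).$$
For $1\le p<q$, add a new vertex $g_p$ halfway between $u_p$ and $u_{p+1}$. Then add the path
$$g_0,\ u_1,\ g_1,\ u_2,\ \dots,\ u_q,\ g_q,$$
called the *spine* of $f$. It runs along the antidiagonal and crosses no grid edge. We omit the face from this notation when it is clear.

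```
 5    ○   ○   ●   ●   ●   ●
 4    ○  (○)  ●   ●   ●   ●
 3    ●   ●  (●)  ●   ●   ●
 2    ●   ●   ●  (○)  ○   ○
 1    ●   ●   ●   ○  (○)  ○
 0    ●   ●   ●   ○   ○   ○

      0   1   2   3   4   5
```

**Fig. 1** The grid vertices of a square with $q=4$. Parentheses mark $u_1,\dots,u_4$. The filled vertices represent the value $p=2$ and form two rectangles that meet in $u_2$.

**Sides.** Each edge $e$ of $f$ corresponds to one of the four boundary paths of the square. We call this path the *side* $s=(f,e)$. Its vertices are $s_0,s_1,\dots,s_{q+1}$, numbered from the positive hub to the negative hub.

For $j\in[q]$, the $j$-th *square line* of $s$ is the straight grid path that starts at $s_j$, runs perpendicular to $s$, and ends on the antidiagonal. Its last vertex is $u_{\pi_s(j)}$, where
$$\pi_s(j):=\begin{cases}j&\text{if $s$ ends in $g_q$,}\\ q+1-j&\text{if $s$ ends in $g_0$.}\end{cases}$$
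The $4q$ square lines partition the grid edges that are not on sides. Each $\pi_s$ is an involution, and each face has two sides of either type. Thus
$$\sum_{s\text{ side of }f}\pi_s(p)=2(q+1)\qquad\text{for all }p\in[q]. \tag{3}$$

**Boards.** Let $e$ be an edge of $H$ with ordered faces $(f,f')$ and negative hub $h$. Its *first side* is $s=(f,e)$, and its *second side* is $s'=(f',e)$. Add vertices $v_{a,b}$ for $a,b\in[q]$, together with the paths
$$s_a,\ v_{a,1},\dots,v_{a,q},\ h\quad(a\in[q]),\qquad\qquad s'_b,\ v_{1,b},\dots,v_{q,b},\ h\quad(b\in[q]).$$
These are the $a$-th *board line* of $s$ and the $b$-th *board line* of $s'$. They are edge-disjoint, with two parallel edges between $v_{q,q}$ and $h$. To obtain a simple graph, one can merge these two edges and add their weights.

For each pair $(a,b)$ with $(\pi_s(a),\pi_{s'}(b))\in R_e$, attach a new leaf to $v_{a,b}$. The edge to this leaf is the *probe* at $(a,b)$.

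**Planarity.** In a drawing of $H$ on the sphere, widen every edge into a thin lens. Draw each square in what remains of its face, so that the lens of $e$ is bounded by the two sides of $e$.

A board with its two sides, but without its probes, arises from the grid on $\{0,\dots,q+1\}^2$ by contracting the top and right boundary paths to the single vertex $h$. It can therefore be drawn in the lens. Adding leaves preserves planarity. Hence $G$ is planar. It is also connected and has $\Theta(\varphi q^2)$ vertices and edges.

**Classes and weights.** Let $M:=q+1$. We first define auxiliary weights $w_0$. Every edge of a square line or a board line has $w_0=M$ and belongs to no class. All remaining edges are listed below, written as (tail, head).

| One class for each | Oriented edges | Weight $w_0$ |
|---|---|---|
| side $s$ | $(s_x,s_{x+1})$ for $0\le x\le q$ | $2q(q-x)$ |
| face (*entry edges*) | $(u_p,g_{p-1})$ for $p\in[q]$ | $5M(q-p)$ |
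| face (*exit edges*) | $(u_p,g_p)$ for $p\in[q]$ | $5Mp$ |
| edge of $H$ | the probes $(v_{a,b},\text{leaf})$ of its board | $(q-a)+(q-b)$ |

This gives $t=4\varphi+\varphi+\varphi+2\varphi=8\varphi$ classes. Set
$$K_0:=\varphi\,(13q^2+7q-2),\qquad B:=K_0+1,\qquad K:=tB+K_0.$$
The weight $w$ equals $w_0+B$ on edges that belong to a class, and $w_0$ on all other edges. These are positive integers of size $O(\varphi q^2)$.

The weights are chosen so that moving the cut edge of a side one step towards the negative hub saves $2q$ on the side, but cuts two more lines at a cost of $2M=2q+2$. Each side thus has a slight preference for small values. On the other hand, it pays $M$ extra if it stops short of the line selected by the spine or by the probe. The next subsection makes this precise.

### 3.1 Proof of Theorem 8

We begin by describing an arbitrary aligned set $C$.

*Sides.* Each side $s$ contains exactly one cut edge $(s_{x_s},s_{x_s+1})$, where $0\le x_s\le q$, and its tail is in $C$. Hence $s_j\in C$ if and only if $j\le x_s$. In particular, $C$ contains every positive hub and no negative hub.

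*Spines.* The spine of a face $f$ contains exactly two cut edges: an entry edge $(u_{p_f},g_{p_f-1})$ and an exit edge $(u_{p'_f},g_{p'_f})$. Walk along the spine from $g_0\notin C$. The entry edge leads into $C$ and the exit edge leads out of it, so the entry edge comes first. Therefore
$$\ell_f:=p'_f-p_f\ge0,$$
and $u_p\in C$ if and only if $p_f\le p\le p'_f$. For each side $s$ of $f$, put $\alpha_s:=\pi_s(p_f)$.

*Probes.* The board of an edge $e$ contains exactly one cut probe, say at $(a,b)$, and $v_{a,b}\in C$. Put $\beta_s:=a$ for the first side $s$ of $e$, and $\beta_{s'}:=b$ for the second side $s'$. For every side $s$, the $\beta_s$-th board line of $s$ then contains a vertex of $C$.

For $0\le x\le q$ and $\alpha\in[q]$, define
$$\psi(x,\alpha):=x-\alpha+M\cdot\mathbb 1[\alpha>x].$$
Because $M>q$, we have $\psi(x,\alpha)\ge0$, with equality exactly when $x=\alpha$.

**Lemma 11.** *Every aligned set $C$ satisfies*
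$$w_0(\delta(C))\ \ge\ K_0+M\sum_f\ell_f+\sum_s\bigl(\psi(x_s,\alpha_s)+\psi(x_s,\beta_s)\bigr).$$

*Proof.* Fix a side $s$ of a face $f$, and abbreviate $x=x_s$, $\alpha=\alpha_s$, $\beta=\beta_s$ and $\ell=\ell_f$.

The $j$-th square line of $s$ starts in $C$ exactly when $j\in[x]$. It ends in $C$ exactly when $j$ belongs to $J:=\pi_s(\{p_f,\dots,p'_f\})$. The set $J$ consists of $\alpha$ and $\ell$ further elements. So the number of cut edges on the square lines of $s$ is at least
$$\bigl|[x]\mathbin{\triangle}J\bigr|\ \ge\ \bigl|[x]\mathbin{\triangle}\{\alpha\}\bigr|-\ell\ \ge\ x-1+\mathbb 1[\alpha>x]-\ell. \tag{4}$$

Every board line ends at a negative hub, which is outside $C$. The $j$-th board line of $s$ contains a vertex of $C$ whenever $j\in[x]\cup\{\beta\}$. So the number of cut edges on the board lines of $s$ is at least
$$x+\mathbb 1[\beta>x]. \tag{5}$$

Charge to $s$ the $w_0$-weight of the cut edges on its square lines, on its board lines and on $s$ itself. Also charge to $s$ the summand $q-\beta$ in the weight of the cut probe of its board. By (4), (5) and $M=q+1$, this charge is at least
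$$\begin{aligned}
&M\bigl(2x-1+\mathbb 1[\alpha>x]+\mathbb 1[\beta>x]-\ell\bigr)+2q(q-x)+(q-\beta)\\
&\qquad=2q^2-1+\alpha-M\ell+\psi(x,\alpha)+\psi(x,\beta).
\end{aligned}\tag{6}$$

The two cut edges on the spine of $f$ have total $w_0$-weight $5M(q-p_f)+5Mp'_f=5M(q+\ell)$. Add this to (6), summed over the four sides of $f$. By (3), the terms other than $\psi$ sum to
$$4(2q^2-1)+2(q+1)-4M\ell+5M(q+\ell)=13q^2+7q-2+M\ell.$$
The charges and the spines account for the weight of each cut edge exactly once. Summing over all faces proves the lemma. □

**Lemma 12.** *If the face assignment instance is solvable, then some aligned set $C$ has $w_0(\delta(C))=K_0$.*

*Proof.* Let $\sigma$ be a solution. In the square of a face $f$ with $p=\sigma(f)$, let $C$ consist of the grid vertices in
$$\{(a,b)\mid a\le p,\ b\le q+1-p\}\ \cup\ \{(a,b)\mid a\ge p,\ b\ge q+1-p\},$$
as in Fig. 1. This set contains both positive hubs of $f$ and neither negative hub, so the choices for different faces are consistent.

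The only spine vertex in $C$ is $u_p$. Thus one entry edge and one exit edge are cut, both with tail in $C$. Each side $s$ of $f$ meets $C$ in $s_0,\dots,s_{x_s}$, where $x_s:=\pi_s(p)$. Its $j$-th square line has exactly one cut edge if $j<x_s$, lies inside $C$ if $j=x_s$, and lies outside $C$ if $j>x_s$.

In the board of an edge $e$ with first side $s=(f,e)$ and second side $s'=(f',e)$, put $v_{a,b}$ into $C$ exactly when $a\le x_s$ and $b\le x_{s'}$. The first $x_s$ board lines of $s$ then have one cut edge each, and the others have none. The analogous statement holds for $s'$.

There is a probe at $(x_s,x_{s'})$, because
$$(\pi_s(x_s),\pi_{s'}(x_{s'}))=(\sigma(f),\sigma(f'))\in R_e.$$
Leave its leaf outside $C$. Put every other leaf into $C$ exactly when its neighbor is in $C$.

The resulting set is aligned. It has $\ell_f=0$ for all faces and $x_s=\alpha_s=\beta_s$ for all sides, and the counts (4) and (5) are exact. The calculation in Lemma 11 therefore gives $w_0(\delta(C))=K_0$. □

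*Proof of Theorem 8.* The size bounds and planarity were checked above. Every edge in a class has weight at least $B$, and $K<(t+1)B$. This proves (i).

An aligned set satisfies $w(\delta(C))=tB+w_0(\delta(C))$. If the instance is solvable, Lemma 12 thus gives an aligned set with cut weight $K$.

Conversely, let $C$ be aligned with $w(\delta(C))\le K$, so that $w_0(\delta(C))\le K_0$. All terms added to $K_0$ in Lemma 11 are nonnegative, so they all vanish. Hence $\alpha_s=x_s=\beta_s$ for every side $s$. Define $\sigma(f):=p_f$. For an edge $e$ with first side $s=(f,e)$ and second side $s'=(f',e)$, we get
$$(\sigma(f),\sigma(f'))=(\pi_s(\alpha_s),\pi_{s'}(\alpha_{s'}))=(\pi_s(\beta_s),\pi_{s'}(\beta_{s'})).$$
This pair belongs to $R_e$, since there is a probe at $(\beta_s,\beta_{s'})$. So $\sigma$ is a solution, which proves (ii). □

## 4 From congruency constraints to bisections

We prove Theorem 10 in two steps. The first replaces the congruence by an exact balance condition on positive vertex masses.

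**Lemma 13.** *Under the assumptions of Theorem 10, one can construct in polynomial time a connected planar graph $G'=(V',E')$ with positive integer edge weights $w'$, positive integer masses $\mu$ with $\mu(V')$ even, and an integer $K'$ such that the following statements are equivalent.*

*(i) The CCMC instance has a solution of value at most $K$.*

*(ii) Some $C'\subseteq V'$ has $\mu(C')=\mu(V')/2$ and $w'(\delta(C'))\le K'$.*

*All constructed numbers are bounded by a polynomial in $|V|$, $m$, $w(E)$ and $K$.*

*Proof.* Let $n=|V|$. As $\emptyset$ violates the congruence, we may assume $1\le r\le m-1$. For $v\in V$, let $\mu(v)\in[m]$ be congruent to $\gamma(v)$ modulo $m$. Add $n$ *ballast vertices* of mass $m$ each, and put
$$W:=\mu(V)+nm,\qquad T:=nm+r.$$
Add a *first anchor* of mass $2W-T>0$ and a *second anchor* of mass $W+T$. The total mass is now $4W$.

Multiply the original edge weights by $n+3$. Join each of the $n+2$ new vertices to one fixed vertex of $G$ by an edge of weight $1$. Set $K':=(n+3)K+n+2$.

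Let $C$ be a solution as in (i). Then $\mu(C)=r+jm$ for some $0\le j<n$. Adding $n-j$ ballast vertices and the first anchor gives a set of mass $T+(2W-T)=2W$. Its cut weight is at most $K'$.

Conversely, let $C'$ be as in (ii). The anchors have total mass $3W>2W$, so exactly one of them lies in $C'$. After complementing $C'$ if necessary, it is the first anchor. The remaining vertices of $C'$ then have mass $T$. Thus $C:=C'\cap V$ satisfies $\gamma(C)\equiv r\pmod m$, and by assumption $C\notin\{\emptyset,V\}$. Finally,
$$(n+3)\,w(\delta(C))\le K'<(n+3)(K+1),$$
so $w(\delta(C))\le K$. □

### 4.1 Proof of Theorem 10

Apply Lemma 13. Replace every edge $e$ of $G'$ by $2w'(e)$ parallel unweighted edges. This gives a connected plane multigraph $G''$ in which all degrees are even. Put $L:=2K'$. Let $c\ge4$ be the smallest even integer that exceeds both $L$ and the maximum degree of $G''$.

We replace each vertex $v$ of $G''$ by a *cylinder* of even height $h_v:=c\,\mu(v)$. Its vertices are the pairs $(i,j)$ with $i\in[h_v]$ and $j\in\{0,\dots,2c-1\}$. For each $i$, the vertices $(i,0),\dots,(i,2c-1)$ form a cycle in this order, called a *ring*. For $i<h_v$ and $j\equiv i\pmod2$, we also join $(i,j)$ to $(i+1,j)$.

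All vertices now have degree three, except those with even $j$ on the first or last ring, which have degree two. Let $d$ be the degree of $v$ in $G''$. Declare $(1,0),(1,2),\dots,(1,2d-2)$ to be the *ports* of the cylinder, and add the edges
$$\{(1,4a),(1,4a+2)\}\quad(d/2\le a<c/2),\qquad\{(h_v,4a),(h_v,4a+2)\}\quad(0\le a<c/2).$$
Only the ports still have degree two.

Draw the rings concentrically, with the first ring outermost. Draw the added edges outside the first ring and inside the last ring, respectively. This drawing is planar, and all ports lie on its outer face. Attach the $d$ edges at $v$ to the $d$ ports, one each, following their cyclic order in $G''$.

The resulting graph $\widehat G$ is simple, connected, cubic and planar. The cylinder of $v$ has $2c^2\mu(v)$ vertices, so $\widehat G$ has $N=2c^2\mu(V')$ vertices. It can be built within the stated time.

For $0\le a<c$, the vertices with $j\in\{2a,2a+1\}$ form a *column* of the cylinder. The columns are connected and partition its vertex set. Each column contains at most one port and meets each ring in exactly two vertices.

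**Lemma 14.** *Suppose a set $X\subseteq V(\widehat G)$ cuts $L_v\le L$ edges inside the cylinder of $v$. Then one of $X$ and its complement contains all but at most $2L_v^2$ vertices of the cylinder, including all but at most $L_v$ of its ports.*

*Proof.* Call a ring or column *mixed* if it meets both $X$ and its complement, and *pure* otherwise. A mixed ring or column contains a cut edge. So at most $L_v$ rings and at most $L_v$ columns are mixed.

Since $h_v\ge c>L$, there is a pure ring and a pure column. Every ring meets every column, so all pure rings and columns lie on the same side of the cut. A vertex on the other side must lie in both a mixed ring and a mixed column. There are at most $2L_v^2$ such vertices, and at most one port among them per mixed column. □

*Proof of Theorem 10.* Let $C'$ satisfy Lemma 13(ii). The union of the cylinders of its vertices has $N/2$ vertices and cuts $2w'(\delta(C'))\le L$ edges.

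Conversely, let $X$ be a bisection of $\widehat G$ with $|\delta(X)|\le L$. Let $L_v$ be the number of cut edges inside the cylinder of $v$, so that $\sum_vL_v\le L$. Let $C'$ consist of those $v$ for which the side given by Lemma 14 is $X$. Call a vertex of a cylinder *exceptional* if it is not on the side given by that lemma.

Every edge of $\delta_{G''}(C')$ either is cut by $X$ or has an exceptional port as an endpoint. Each port is used by only one such edge. Hence
$$2w'(\delta(C'))=|\delta_{G''}(C')|\le\Bigl(|\delta(X)|-\sum_vL_v\Bigr)+\sum_vL_v\le L=2K'.$$

There are at most $\sum_v2L_v^2\le2L^2<2c^2$ exceptional vertices. As $|X|=c^2\mu(V')$, it follows that
$$\bigl|\,c^2\mu(V')-2c^2\mu(C')\,\bigr|<2c^2.$$
The integers $\mu(V')/2$ and $\mu(C')$ thus differ by less than one, so they are equal. Therefore $C'$ satisfies Lemma 13(ii), and the theorem follows. □

## 5 The role of the modulus

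The construction of Sect. 3 depends on the direction in which an edge is cut. For example, a cut probe is useful only if we know that its board vertex, rather than its leaf, lies in $C$. A congruence modulo $2$ cannot distinguish flux $1$ from flux $-1$, whereas every larger modulus can. This accounts for the two cases of Theorem 4.

*Proof of Theorem 4.* Let $m\ge3$. Starting from $k$-Clique, apply Lemma 6 and Theorem 8, and impose the $t=16k^2$ constraints $z_i(C)\equiv1\pmod m$. By (1), these are congruency constraints, and both $\emptyset$ and $V$ violate them. Every aligned set satisfies them.

Conversely, a feasible set cuts at least one edge of every class. If its cut weight is at most $K$, then by Theorem 8(i) it cuts exactly one edge of every class. Each flux is then $1$ or $-1$. Since $-1\not\equiv1\pmod m$, the set is aligned. Theorem 8(ii) completes the reduction.

Now let $m=2$. Write the constraints as $\gamma(C)=r$, with $\gamma\colon V\to\mathbb Z_2^t$ and $r\in\mathbb Z_2^t$. By adding edges of weight zero, we may assume that the plane graph $G$ is connected. Fix a spanning tree with root $\rho$. For a tree edge $e$, let $\lambda(e)$ be the sum of $\gamma$ over the subtree below $e$. For all other edges, let $\lambda(e)=0$.

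If $\rho\notin C$, then a vertex lies in $C$ exactly when its tree path to $\rho$ has an odd number of cut edges. This gives $\lambda(\delta(C))=\gamma(C)$. Allowing for complementation, we must find a cheapest edge set $\delta(C)$ whose label is $r$ or $r+\gamma(V)$. Both labels are nonzero by assumption.

The sets $\delta(C)$ are exactly the edge sets of the dual graph in which all degrees are even. Each of them decomposes into closed walks. Conversely, for any family of closed walks, the edges used an odd number of times form such a set, with the same total label and no larger weight. It therefore suffices to find a cheapest family of closed walks with a given total label.

For each $b\in\mathbb Z_2^t$, a cheapest closed walk with label $b$ is found by shortest path computations on states consisting of a dual vertex and an accumulated label. To combine these walks, compute shortest paths from $0$ in the graph on $\mathbb Z_2^t$ in which adding $b$ costs the weight of that walk. The total time is $2^{O(t)}$ times a polynomial in the input size. □

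If Lemma 9 could be achieved with a modulus polynomial in $t$, our construction would give polynomial-size bisection instances for all face assignment instances. No choice of coefficients achieves this.

**Observation 15.** *Let $\lambda_0,\dots,\lambda_{t-1}\in\mathbb Z$ and $1\le m<\binom t{\lfloor t/2\rfloor}$. Then some $z\in\{0,1,2\}^t$ other than the all-ones vector satisfies $\sum_iz_i=t$ and $\sum_i\lambda_iz_i\equiv\sum_i\lambda_i\pmod m$.*

*Proof.* By the pigeonhole principle, two distinct index sets $I$ and $J$ of size $\lfloor t/2\rfloor$ have congruent coefficient sums. Take $z_i:=1+\mathbb 1[i\in I]-\mathbb 1[i\in J]$. □

This way of enforcing alignment therefore supports only $O(\log N)$ classes in a graph with $N$ vertices. Arranging them in a planar grid accounts for the square root in Theorem 1(ii). It remains open whether planar bisection is NP-hard, and whether it can be solved in quasi-polynomial time.
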